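# Change Point Detection for High-dimensional Linear Models: Adapting to the Tails of the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail-adaptive method of Liu, Qi, Zhang and Liu (2022) tests for and locates a change in sparse regression coefficients when the covariates are bounded. We obtain both guarantees for every covariate law and every error law. Our test has finite-sample level. Its power, and the error of the accompanying estimator, are governed by one truncated second moment of the change in the regression function. Heavy-tailed covariates turn out to improve the rates. For multivariate $t_\nu$ covariates with $\nu<2$, $s$-sparse coefficients and a $d$-sparse change, we show that the minimax detection boundary is $\sqrt{d/s}\,(s\log p/n)^{1/\nu}$. This is below the Gaussian boundary $\sqrt{d\log p/n}$, and it depends on the number of nonzero coefficients that do not change. We also determine the minimax localization rate. The general procedure uses exhaustive search. A polynomial-time version attains these minimax rates, and attains the Gaussian sparse rate under two covariate moments and a small-ball condition.

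## 1 Introduction

Regression relationships in long records often shift, and in financial data the predictors are usually as heavy-tailed as the response. A change point method for such data has to handle the tails of both.

Suppose that we observe $W_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with
$$
Y_i=X_i^\top\beta^{(1)}\mathbf 1\{i\le k_1\}+X_i^\top\beta^{(2)}\mathbf 1\{i>k_1\}+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$
Write $\Delta=\beta^{(1)}-\beta^{(2)}$, $m_*=\min(k_1,n-k_1)$ and $L=\log(pn)$. We want to test
$$
\mathbf H_0:\Delta=0\qquad\text{against}\qquad \mathbf H_1:\Delta\ne0,\quad 1\le k_1<n,
$$
and to estimate $k_1$ under $\mathbf H_1$. The two coefficient vectors are $s$-sparse, and $\Delta$ is $d$-sparse.

Liu et al. (2022) adapt to the tails of the errors by combining least squares and quantile scores. Let $\Sigma=\mathrm{Cov}(X)$, and let $\|v\|_{(l,2)}$ be the Euclidean norm of the $l$ entries of $v$ that are largest in absolute value. For a fixed error law, their power guarantee requires $n\|\Sigma\Delta\|_{(s_0,2)}^2\gtrsim s_0L$, where $s_0$ is chosen by the user. Their estimator of $k_1$ has error $O_P(L/\|\Sigma\Delta\|^2_{(s_0,2)})$. They assume bounded covariates and $s_0^2s^3L^3=o(n)$. Their combined test also needs a smooth error density and four error moments.

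An observation with a large covariate is very informative about $\Delta$. So there are two questions to ask about heavy-tailed designs: whether the usual rates survive, and whether one procedure can exploit the tails to do better.

### 1.1 Contribution

**Every design.** Let $\sigma$ be the half-length of an interval that carries half of the error law, and put $U=X^\top\Delta/\sigma$. We measure the signal by
$$
\mathcal I=\mathbb E\min(U^2,z_*^2),
$$
where the level $z_*\le1$, defined in (3.1), discounts about $sL$ of the most informative observations. Theorem 3.2 shows that the change is detected when $m_*\mathcal I\ge CdL$, and is then located with error $O_P(1/\mathcal I)$. The constants are universal. No moment, density or eigenvalue condition is imposed, and the procedure uses none of $s$, $d$, $\sigma$.

**Optimality.** For regular errors, once $m_*\mathbb E\min(U^2,1)\ge CsL$, the localization rate is optimal for each individual design (Theorem 3.4). For a wide class of Gaussian scale mixtures, Theorem 3.5 gives matching bounds for detection and for localization down to the detection boundary. With infinite variance, both depend on $s$. For multivariate Cauchy covariates, for example, the boundary is $\|\Delta\|_2\asymp\sqrt{ds}\,\log p/n$.

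**Computation.** A polynomial-time version is optimal for these scale mixtures and also covers designs with two moments (Theorem 3.3). In the setting of Liu et al. (2022), it keeps their detection rate and removes the factor $L$ from their localization bound. It does so for arbitrary errors and under $s^2L=o(n)$ (Corollary 3.1).

### 1.2 Related literature

For light-tailed designs, Cho, Kley and Li (2025) introduced covariance scanning, and Cho and Li (2025) obtained nearly matching detection bounds for Gaussian data. Localization without a logarithmic factor is known for such designs; see Lee et al. (2018) and Xu et al. (2024).

The closest work is Cho and Li (2026). They allow $2+2\kappa$ covariate moments and $1+\kappa$ error moments, $0<\kappa\le1$, and calibrate their test by permutation. Their rates deteriorate polynomially as $\kappa$ decreases. Remark 3.2 shows that this deterioration is avoidable for well-conditioned designs. We know of no earlier detection boundary for (1.1) with high-dimensional covariates of infinite variance.

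In fixed dimension, it is classical that infinite-variance regressors speed up M-estimation (Davis, Knight and Liu, 1992; Davis and Wu, 1997). Design-free estimation through bounded comparisons is the idea behind $\rho$-estimation (Baraud and Birgé, 2018). Our exhaustive pilot follows that idea and resembles regression depth (Rousseeuw and Hubert, 1999).

We also borrow several devices. Pairing the two ends of the sample is from Liu, Gao and Samworth (2021), and learning a projection on separate data is from Wang and Samworth (2018). Our convex pilot, which is only a tool here, combines ideas of Belloni and Chernozhukov (2011) and Wang et al. (2020). We analyze it with Maurey's sparsification, as used by Oliveira (2016) and Lecué and Mendelson (2017). That a random sparse signal can imitate extra noise is known from Ingster, Tsybakov and Verzelen (2010) and Verzelen (2012). Our lower bound applies this twice, with a different amplitude in each row.

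Section 2 describes the method, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notations.** Throughout, $n\ge32$ and $p\ge2$. The law of $(X,X^\top\beta^{(j)}+\epsilon)$ is $P_j$, and $Pf=\int f\,dP$. The variables $X'$ and $\epsilon'$ are independent copies of $X$ and $\epsilon$. We set $\mathrm{sign}(0)=0$ and $0/0=0$. The positive constants $c,C$ may change from line to line, and are universal unless stated otherwise.

## 2 Methodology

### 2.1 Bounded scores

Split $\{1,\dots,n\}$ into folds $I_1,\dots,I_4$ by residue modulo 4. For $i\le N=\lfloor n/8\rfloor$, let $W_{q,i}$ and $W'_{q,i}$ be the $i$th observations of fold $q$ counted from the left and from the right.

We use the odd step function
$$
\psi(u)=\mathrm{sign}(u)\lfloor n|\tanh u|\rfloor/n .
$$
It satisfies $|\psi(u)-\tanh u|\le1/n$ and $|\psi(u)|\le\min(1,|u|)$. The rounding makes each search over scores finite. For $b\in\mathbb R^p$ and $V\subset\mathbb R^p$, let $\mathcal F(b,V)$ consist of the scores
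$$
f(x,y)=\mathbf 1\{\|x\|_2\le r\}\,\psi(v^\top x)\,\psi\Big(\frac{y-x^\top b-t}{h}\Big), \tag{2.1}
$$
with $v\in V$, $r\in(0,\infty]$, $t\in\mathbb R$ and $h>0$. The length of $v$ determines where large covariates saturate, so searching over it adapts to the design.

Put $\Gamma(S,Q)=S^2/(Q+|S|)$. This function is homogeneous of degree one, increasing in $|S|$ and decreasing in $Q$. The contrast of $f$ on fold $q$, with window $m\le N$, is
$$
\Gamma_{q,m}(f)=\Gamma\Big(\sum_{i\le m}\{f(W_{q,i})-f(W'_{q,i})\},\ \sum_{i\le m}\{f(W_{q,i})^2+f(W'_{q,i})^2\}\Big). \tag{2.2}
$$

### 2.2 Candidate coefficients and directions

Fold 1 gives a list $\mathcal B$ of pilot coefficients. In each of its halves $(W_{1,i})_{i\le N}$ and $(W'_{1,i})_{i\le N}$, subtract the observations in disjoint pairs. This gives differences $(\tilde X_i,\tilde Y_i)$ for $i\le N_1=\lfloor n/16\rfloor$. The list contains $0$ and, for each half, the following vectors.

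**(P1)** For each $r\in(0,\infty]$ and $\lambda\in\{1,\dots,n\}$, keep the pairs whose two covariate vectors have norm at most $r$. With sums over these pairs, take a minimizer of
$$
\sum_i|\tilde Y_i-\tilde X_i^\top b|+\lambda\sum_{j\le p}\Big(\sum_i\tilde X_{ij}^2\Big)^{1/2}|b_j|.
$$

**(P2)** Let $g_{b,v}(x,y)=\psi(v^\top x)\,\mathrm{sign}(y-x^\top b)$. For each $l\le\min(n,p)$, take a minimizer over $\|b\|_0\le l$ of
$$
\max_{\|v\|_0\le2l}\Gamma\Big(\sum_i g_{b,v}(\tilde X_i,\tilde Y_i),\ \sum_i g_{b,v}(\tilde X_i,\tilde Y_i)^2\Big).
$$

Fold 2 gives a list $\mathcal D$ of pairs $(b,v)$. For each $b\in\mathcal B$ and $m\le N$, we include the following directions $v$.

**(D1)** For each $(r,t,h)$, put
$$
F(x,y)=\mathbf 1\{\|x\|_2\le r\}\,x\,\psi\big((y-x^\top b-t)/h\big),\qquad \xi_i=F(W_{2,i})-F(W'_{2,i}).
$$
Include the average of $\xi_1,\dots,\xi_m$. If $m\ge\lceil16L\rceil$, also form $\lceil16L\rceil$ disjoint blocks of size $\lfloor m/\lceil16L\rceil\rfloor$ and take the coordinatewise median of the block averages. For each $l\le p$, include this vector with all but its $l$ largest absolute entries set to zero.

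**(D2)** For each $l\le\min(n,p)$, include the vector $v$ of a maximizer of $\Gamma_{2,m}$ over $\mathcal F(b,\{\|v\|_0\le l\})$.

Ties are broken by any fixed measurable rule. The *full version* uses all four steps. The *fast version* omits (P2) and (D2).

### 2.3 The test and the estimator

Let $\mathcal F=\bigcup_{(b,v)\in\mathcal D}\mathcal F(b,\mathbb Rv)$, and define
$$
T=\max_{m\le N}\max_{f\in\mathcal F}\Gamma_{3,m}(f).
$$
Generate $T^{(1)},\dots,T^{(B)}$ in the same way, each time multiplying the terms of the first sum in (2.2) by independent random signs. At level $\gamma$, with $\gamma(B+1)\ge2$, reject $\mathbf H_0$ if
$$
1+\#\{j:T^{(j)}\ge T\}\le\gamma(B+1).
$$

For estimation, let $C_0$ be a sufficiently large universal constant. Let $\hat m$ be the smallest $m$ with $\max_{f\in\mathcal F}\Gamma_{3,m}(f)\ge C_0L$. Since $\mathcal F=-\mathcal F$, we can choose a maximizer $\hat f$ for which the first sum in (2.2) is positive. Let $\hat c$ be the average of $\hat f$ over the $2\hat m$ observations used, and set
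$$
\hat k\in\arg\max_{0\le k\le n}\sum_{i\in I_4,\ i\le k}\{\hat f(W_i)-\hat c\}.
$$
If no such $\hat m$ exists, set $\hat k=n$.

On a given sample and for a given line $\mathbb Rv$, each factor in (2.1) is constant on the faces of a hyperplane arrangement in dimension at most two. The fast version therefore needs only polynomially many linear programs and arithmetic operations.

## 3 Theoretical results

### 3.1 Basic assumptions

**Assumption A (sampling).** The $X_i$ are i.i.d., the $\epsilon_i$ are i.i.d., and the two sequences are independent. We let $\sigma>0$ be any number such that $\mathbb P(|\epsilon-t_0|\le\sigma)\ge1/2$ for some $t_0$.

**Assumption B (sparsity).** For integers $1\le s,d\le p$:

- (B.1) $\|\beta^{(1)}\|_0\le s$ and $\|\beta^{(2)}\|_0\le s$.
- (B.2) $\|\Delta\|_0\le d$.

Every error law admits such a $\sigma$, and the main theorem needs nothing further. The next assumption is used for the fast version.

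**Assumption C (trimmed design).** There are $r\in(0,\infty]$, $\omega,M>0$ and $K\ge1$ such that, for $A_r=\{x:\|x\|_2\le r\}$ and all unit vectors $v$:

- (C.1) $\mathbb E[(v^\top X)^2;\,X\in A_r]\le K\omega$.
- (C.2) $\mathbb E[\min\{(v^\top(X-X'))^2,M^2\};\,X,X'\in A_r]\ge\omega$.

If $\mathbb E XX^\top$ has bounded eigenvalues and the small-ball condition $\inf_v\mathbb P(|v^\top(X-X')|\ge c)\ge c$ holds, one may take $r=\infty$ and constant $\omega,M,K$. A finite $r$ accommodates designs with infinite variance, including the following ones.

**Assumption D (scale mixtures).** We have $\epsilon\sim N(0,1)$ and $X=RZ$, where $Z\sim N(0,I_p)$ is independent of $R>0$. The law of $R$ is fixed. With $\varphi(a)=\mathbb E\min(1,a^2R^2)$, there is $C_R$ such that
$$
\mathbb E\log(1+a^2R^2)\le C_R\varphi(a),\qquad 0<a\le1.
$$

The last condition holds if $\mathbb ER^2<\infty$. Integration by parts shows that it also holds if $\mathbb P(R>x)\asymp x^{-\nu}$ for large $x$, for any $\nu>0$. In particular, it holds for all multivariate $t_\nu$ designs.

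### 3.2 Size, power and estimation for an arbitrary design

The level follows from the usual randomization argument.

**Theorem 3.1.** *Under Assumption A and $\mathbf H_0$, both versions reject with probability at most $\gamma$.*

Recall that $U=X^\top\Delta/\sigma$. Let $\eta=C_\eta sL/n$, with $C_\eta$ a sufficiently large universal constant, and define
$$
z_*=\max\{z\in(0,1]:\mathbb E\min(U^2/z^2,1)\ge\eta\},\qquad \mathcal I=\mathbb E\min(U^2,z_*^2). \tag{3.1}
$$
We take $z_*=0$ if the set is empty. The following is our main result.

**Theorem 3.2.** *There is a universal constant $C$ with the following property. Under Assumptions A and B, if*
$$
m_*\mathcal I\ge CdL, \tag{3.2}
$$
*then the full version satisfies, for all $x>0$,*
$$
\mathbb P(\mathbf H_0\text{ is not rejected})\le\frac{C}{\gamma pn},\qquad
\mathbb P\Big(|\hat k-k_1|>\frac{x}{\mathcal I}\Big)\le Ce^{-x/C}+\frac C{pn}. \tag{3.3}
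$$

**Remark 3.1.** Put $\phi=\mathbb E\min(U^2,1)$.

1. If $\phi\ge\eta$, then $\mathcal I=\phi$. Since $\|\Delta\|_0\le2s$, the condition $m_*\phi\ge CsL$ always gives detection and error $O_P(1/\phi)$.
2. Suppose that $\mathbb P(|X^\top\Delta|\ge a\|\Delta\|_2)\ge\pi_0\ge\eta$. Taking $z=\min(1,a\|\Delta\|_2/\sigma)$ in (3.1) gives $\mathcal I\ge\pi_0z^2$. Thus a small-ball condition in the single direction $\Delta$ already gives the Gaussian rates.
3. For independent standard Cauchy covariates, $\phi\asymp\min(1,\|\Delta\|_1/\sigma)$. If $CsL/m_*\le\|\Delta\|_1/\sigma\le1$, the change is detected and is located with error $O_P(\sigma/\|\Delta\|_1)$.

### 3.3 Results for the fast version

**Theorem 3.3.** *Suppose that Assumptions A and C hold, fix $\varepsilon\in(0,1)$, and put*
$$
\mathcal J=\omega\min(\|\Delta\|_2^2/\sigma^2,\,M^{-2}).
$$
*There is $C=C(K,\varepsilon)$ such that the following holds for both versions. Assume either (B.1) with $n\omega\ge CM^2sL$, or $\|\beta^{(1)}\|_2\le\sigma/(M\sqrt{8K})$.*

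*(a) If (B.2) holds and $m_*\mathcal J\ge CdL$, then (3.3) holds with $\mathcal J$ in place of $\mathcal I$ and with $\varepsilon$ added to both bounds.*

*(b) If $m_*\mathcal J\ge C(\sqrt{pL}+L)$, then the same holds with $\mathcal J\min(1,m_*\mathcal J/p)$ in place of $\mathcal I$.*

**Remark 3.2.** Consider the moment assumptions of Cho and Li (2026), with the eigenvalues of $\Sigma$ bounded above and below. Let $\bar\sigma$ be their error scale plus $\max_j\|\Sigma^{1/2}\beta^{(j)}\|_2$. Their sparse and dense procedures require, respectively,
$$
m_*\gtrsim\Big(\frac{\bar\sigma}{\|\Sigma\Delta\|_\infty}\Big)^{1+1/\kappa}\log(p\log n),\qquad
m_*\gtrsim\Big(\frac{\bar\sigma}{\|\Delta\|_2}\Big)^{1+1/\kappa}p^{(3-\kappa)/4}\log\log n.
$$
The right-hand sides are also their localization bounds.

Here Assumption C holds with $r=\infty$ and constant $\omega,M,K$, because $\min(u^2,M^2)\ge u^2-|u|^{2+2\kappa}/M^{2\kappa}$. With $\sigma=C\bar\sigma$, Theorem 3.3 needs no sparsity of $\beta^{(j)}$ and requires only
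$$
m_*\gtrsim(\bar\sigma/\|\Delta\|_2)^2\min(dL,\sqrt{pL}+L).
$$
The exponent $1+1/\kappa$ becomes $2$, and $p^{(3-\kappa)/4}$ becomes $p^{1/2}$. In case (a), the localization error is of order $\bar\sigma^2/\|\Delta\|_2^2$. Their methods keep other advantages: nearly linear running time, smaller logarithms in the detection conditions, and guarantees for singular $\Sigma$ and in terms of $\|\Sigma\Delta\|_\infty$.

We next return to the setting of Liu et al. (2022).

**Corollary 3.1.** *Suppose that Assumptions A and (B.1) hold and that $s^2L=o(n)$. For fixed positive constants $M_0,\kappa_1,\kappa_2,C_\Delta,q_0$, assume that $\mathbb EX=0$, $\|X\|_\infty\le M_0$, the eigenvalues of $\Sigma$ lie in $[\kappa_1,\kappa_2]$, $\|\Delta\|_1\le C_\Delta\sigma$ and $m_*\ge q_0n$. There is $C$, depending only on these constants, such that if*
$$
n\|\Sigma\Delta\|^2_{(s_0,2)}\ge C\sigma^2s_0L\qquad\text{for some }s_0\le p,
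$$
*then both versions have power tending to one, and*
$$
|\hat k-k_1|=O_P\big(\sigma^2/\|\Sigma\Delta\|^2_{(s_0,2)}\big).
$$

### 3.4 Optimality

A two-point argument shows that the rate in Remark 3.1(1) cannot be improved for any design.

**Theorem 3.4.** *Suppose that Assumption A holds and that $\epsilon$ has an absolutely continuous density with finite Fisher information $I_\epsilon$. Fix the laws of $X$ and $\epsilon$ and the vectors $\beta^{(1)},\beta^{(2)}$. Let $1\le k<k+j<n$ with $8j\max(1,\sigma^2I_\epsilon)\phi\le1$. Then every estimator $\tilde k$ satisfies $\mathbb P(|\tilde k-k_1|\ge j/2)\ge1/4$ at $k_1=k$ or at $k_1=k+j$.*

The next theorem shows that the truncation at $z_*$ is also necessary. Under Assumption D, define $a_n$, $\rho_n$ and $\ell$ by
$$
\varphi(a_n)=\frac{s\log p}{n},\qquad \rho_n=a_n\sqrt{\frac ds},\qquad \ell(\rho)=\frac{(\rho\vee a_n)^2}{\rho^2\,\varphi(\rho\vee a_n)}.
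$$
Let $\Theta_0$ be the null models satisfying Assumption B. Let $\Theta_1(\rho)$ be the alternatives satisfying Assumption B with $\|\Delta\|_2=\rho$ and $m_*\ge n/4$.

**Theorem 3.5.** *Suppose that Assumptions A and D hold, and fix $\gamma,\varepsilon\in(0,1)$. Let $n\to\infty$ with*
$$
2d\le s\le p^{1/3},\qquad \log n=O(\log p),\qquad s\log p=o(n),\qquad \rho\to0.
$$
*There are $c,C>0$, not depending on $n$, such that the following hold for large $n$.*

*(a) If $\rho\le c\rho_n$, the worst-case type I and type II errors of any test of $\Theta_0$ against $\Theta_1(\rho)$ sum to at least $0.9$.*

*(b) If $\rho\ge C\rho_n$, then uniformly over $\Theta_1(\rho)$, both versions have power at least $1-\varepsilon$ and satisfy $\mathbb P(|\hat k-k_1|>C\ell(\rho))\le\varepsilon$. Moreover, $\mathcal I\ge c/\ell(\rho)$ when $\sigma=1$.*

*(c) If $\rho\ge\rho_n$, every estimator satisfies $\sup_{\Theta_1(\rho)}\mathbb P(|\tilde k-k_1|\ge c\ell(\rho))\ge1/4$.*

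The lower bounds apply even to procedures that know the laws of $X$ and $\epsilon$. For multivariate $t_\nu$ covariates, $\varphi(a)$ has order $a^2$, $a^2\log(e/a)$ or $a^\nu$, according as $\nu>2$, $\nu=2$ or $\nu<2$. This gives the following minimax rates.

| Tail index | Detection boundary $\rho_n$ | Localization error $\ell(\rho)$ |
|---|---|---|
| $\nu>2$ | $\sqrt{d\log p/n}$ | $\rho^{-2}$ |
| $\nu=2$ | $\sqrt{d\log p/\{n\log(n/(s\log p))\}}$ | $\rho^{-2}/\log\{1/(\rho\vee a_n)\}$ |
| $0<\nu<2$ | $\sqrt{d/s}\,(s\log p/n)^{1/\nu}$ | $\rho^{-2}\{\rho\vee(s\log p/n)^{1/\nu}\}^{2-\nu}$ |

When the variance is infinite, a few rows with large covariates carry most of the information. The unknown coefficients can mask about $s\log p$ of those rows, which is why $s$ enters the last two lines.

## 4 Summary

A sparse regression change can be detected and located with no restriction on the tails of the covariates or the errors. One procedure adapts to both, and it attains the faster minimax rates that heavy-tailed scale mixtures allow.

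Several limitations remain. The full version takes exponential time, and we do not know whether Theorem 3.2 is attainable in polynomial time for every design. The fast version has a high polynomial degree and has not been tested numerically. The detection lower bound is proved only under Assumption D and in the sparse range of Theorem 3.5. Finally, we treat a single change with errors independent of the covariates, and we do not optimize constants.

## Appendix A. Useful lemmas

Apart from tie-breaking, on which no proof depends, the procedure is equivariant under rescaling of $Y$. We therefore take $\sigma=1$.

Put $m_0=\lfloor m_*/4\rfloor\le N$. For $i\le m_0$ we have $W_{q,i}\sim P_1$ and $W'_{q,i}\sim P_2$. Also, at least one half of fold 1 is an i.i.d. sample from a single $P_j$; we call it the *homogeneous half*. The population contrast of a score is
$$
J(f)=\Gamma(P_1f-P_2f,\ P_1f^2+P_2f^2)\le2.
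$$
We say that a class of functions has *complexity* $D\ge L$ if it has at most $e^D$ distinct restrictions to any $2n$ points.

**Lemma 1.** *The classes $\{\psi(v^\top x):\|v\|_0\le l\}$, $\{g_{b,v}:\|b\|_0\le l,\|v\|_0\le2l\}$ and $\mathcal F(b,\{\|v\|_0\le l\})$ have complexity $ClL$. Given folds 1 and 2, the class $\mathcal F$ has complexity $CL$.*

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be i.i.d. with law $P$, where $m\le n$. Let $\mathcal G$ be a class of functions into $[-1,1]$ with complexity $D$. With probability at least $1-(pn)^{-3}$, all $g\in\mathcal G$ satisfy*
$$
\Big|\sum_i g(Z_i)-mPg\Big|\le C\big(\sqrt{DmPg^2}+D\big),\qquad
\frac1C\le\frac{\sum_i g(Z_i)^2+D}{mPg^2+D}\le C. \tag{S1}
$$
*Let $(S,Q)=(\sum_i g(Z_i),\sum_i g(Z_i)^2)$, with expectation $(\bar S,\bar Q)$. On the same event, for a universal $C_1\ge1$,*
$$
\Gamma(S,Q)\le C_1\max\{\Gamma(\bar S,\bar Q),D\},\qquad \Gamma(\bar S,\bar Q)\le C_1\max\{\Gamma(S,Q),D\}. \tag{S2}
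$$
*For $m\le m_0$, (S2) also compares $\Gamma_{q,m}(f)$ with $mJ(f)$ whenever (S1) holds in both windows.*

**Lemma 3.** *(a) The function $u\mapsto\mathbb E\,\mathrm{sign}(\epsilon-\epsilon'+u)$ is odd, and is at least $\min(1,u)/12$ for $u\ge0$.*

*(b) Let $\Psi(u)=\mathbb E\tanh(\epsilon-t_0+u)$. Then $|\Psi''|\le1$, and $\Psi'\ge c_0$ on $[-2,2]$ for a universal $c_0>0$. For $b\in\mathbb R^p$ and $t_1\in\mathbb R$, the function*
$$
G(x)=\Psi\big(x^\top(\beta^{(1)}-b)-t_1\big)-\Psi\big(x^\top(\beta^{(2)}-b)-t_1\big)
$$
*has the sign of $x^\top\Delta$. If $|x^\top(\beta^{(j)}-b)-t_1|\le1$ for $j=1$ or $j=2$, then $|G(x)|\ge c_0\min(1,|x^\top\Delta|)$.*

**Lemma 4.** *Condition on folds 1 and 2. If some $f\in\mathcal F$ has $J(f)\ge J_*$, where $m_*J_*\ge CL$, then (3.3) holds with $J_*$ in place of $\mathcal I$.*

**Lemma 5.** *There is $C'=C'(K,\varepsilon)$ with the following property. Suppose that (B.1) and (C.1) hold, that (C.2) holds for $C's$-sparse unit vectors, and that $n\omega\ge C'M^2sL$. Then, with probability at least $1-\varepsilon$, some $b$ from (P1) and some $j\in\{1,2\}$ satisfy*
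$$
\|b-\beta^{(j)}\|_2^2\le\frac{C'sL}{n\omega},\qquad \|b-\beta^{(j)}\|_1^2\le\frac{C's^2L}{n\omega}.
$$

**Lemma 6.** *Assume (C.1), condition on fold 1, and fix $b\in\mathcal B$. Define $G$ with $t_1=0$, and put $\mu=\mathbb E[XG(X);X\in A_r]$.*

*(a) If $m_*\|\mu\|_{(l,2)}^2\ge C\omega lL$, then with probability at least $1-1/(pn)$, some $f\in\mathcal F$ has $J(f)\ge c\|\mu\|^2_{(l,2)}/\omega$. Here $c,C$ depend only on $K$.*

*(b) If $J_0\le\|\mu\|_2^2/\omega$ and $m_*J_0\ge C(\sqrt{pL}+L)$, then with probability at least $1-\varepsilon$, some $f\in\mathcal F$ has $J(f)\ge cJ_0\min(1,m_*J_0/p)$. Here $c,C$ depend only on $K$ and $\varepsilon$.*

**Lemma 7.** *Let $p'=\lfloor p/2\rfloor$ and $l\le p^{1/3}$. Let $u=l^{-1/2}\mathbf 1_{\mathcal S}$, where $\mathcal S$ is a uniform $l$-subset of $\{1,\dots,p'\}$. Let $Z_i\sim N(0,I_{p'})$, $\epsilon_i\sim N(0,1)$ and $u$ be independent. Suppose that the real numbers $\alpha_i$ satisfy $\sum_i\log(1+\alpha_i^2)\le(l/6)\log p$. Then the laws of*
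$$
(Z_i,\ \alpha_iZ_i^\top u+\epsilon_i)_{i\le n}\qquad\text{and}\qquad \big(Z_i,\ (1+\alpha_i^2)^{1/2}\epsilon_i\big)_{i\le n}
$$
*are within total variation distance $\delta_p=\{\exp(3p^{-1/6})-1\}^{1/2}$.*

## Appendix B. Proof of main results

### Proof of Theorem 3.1

Condition on folds 1 and 2. Under $\mathbf H_0$, the law of fold 3 is invariant under the group of swaps $W_{3,i}\leftrightarrow W'_{3,i}$. Each $T^{(j)}$ is $T$ computed after an independent uniform element of this group is applied. Hence $T,T^{(1)},\dots,T^{(B)}$ are exchangeable, which gives the bound. ∎

### Proof of Theorem 3.2

Since $\mathcal I\le1$, condition (3.2) forces $d\le n$ and $m_0\ge m_*/8$. Since $\mathcal I>0$, we also have $\eta\le1$, so $s\le n$.

**Step 1: a pilot that is accurate on most rows.** Let $\beta$ be the coefficient vector of the homogeneous half. Let $b$ be the output of (P2) on that half with $l=s$, and let $P$ be the law of $(\tilde X,\tilde Y)$. Work on the event of Lemma 2 for the class used in (P2), whose complexity is $D=CsL$.

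By symmetry of $\epsilon-\epsilon'$, we have $Pg_{\beta,v}=0$ for every $v$. By (S2), the objective of (P2) is at most $C_1D$ at $\beta$, and hence also at $b$. Take $v=\beta-b$. A second use of (S2) gives
$$
N_1\Gamma(Pg_{b,v},Pg_{b,v}^2)\le C_1^2D.
$$
Put $w=\mathbb E\psi(v^\top\tilde X)^2$. Lemma 3(a) gives $Pg_{b,v}\ge w/12$, while $Pg_{b,v}^2\le w$. Therefore $w\le CsL/n$. Since $\psi(1)\ge1/2$, a large enough $C_\eta$ gives
$$
\mathbb P(|v^\top(X-X')|>1)\le4w\le\eta/2.
$$
By Fubini's theorem, there is a number $t_1$ such that the event $\Omega=\{|X^\top(\beta-b)-t_1|\le1\}$ has probability at least $1-\eta/2$.

**Step 2: a score with large contrast.** Put $\phi_*=\mathbb E\min(U^2/z_*^2,1)$, so that $\phi_*\ge\eta$ and $\mathcal I=z_*^2\phi_*$. Consider
$$
f(x,y)=\psi(x^\top\Delta/z_*)\,\psi(y-x^\top b-t_0-t_1).
$$
Replacing both copies of $\psi$ by $\tanh$ changes $f$ by at most $2/n$. We use Lemma 3(b), together with the inequalities $|\tanh u|\ge\frac34\min(1,|u|)$ and $\min(1,|U|)\ge z_*\min(1,|U|/z_*)$, to get
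$$
\begin{aligned}
P_1f-P_2f+4/n&\ge\mathbb E[\tanh(U/z_*)G(X)]\\
&\ge\tfrac34c_0z_*\,\mathbb E[\min(U^2/z_*^2,1);\Omega]\ \ge\ \tfrac38c_0z_*\phi_*.
\end{aligned}
$$
The complement of $\Omega$ can be dropped because the integrand is nonnegative everywhere, however large $X$ is.

By (3.2), $z_*\phi_*\ge\mathcal I\ge CL/n$, which absorbs the term $4/n$. Also $P_1f^2+P_2f^2\le2\phi_*$. Hence
$$
J(f)\ge\Gamma(cz_*\phi_*,2\phi_*)\ge c\,\mathcal I.
$$

**Step 3: learning the direction.** Condition on fold 1. The class $\mathcal F(b,\{\|v\|_0\le d\})$ contains $f$ and has complexity $D'=CdL$. By (3.2), $m_0J(f)>C_1^2D'$. Let $\tilde f$ be the maximizer in (D2) for $m=m_0$ and $l=d$. On the events of Lemma 2 for the two windows, (S2) gives
$$
\Gamma_{2,m_0}(\tilde f)\ge\Gamma_{2,m_0}(f)\ge m_0J(f)/C_1>C_1D'.
$$
Using (S2) again, $J(\tilde f)\ge J(f)/C_1^2\ge c\mathcal I$. By construction, $\tilde f\in\mathcal F$.

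The exceptional events have total probability at most $3(pn)^{-3}$. Lemma 4 completes the proof. ∎

### Proof of Theorem 3.3

With probability at least $1-\varepsilon/2$, some $b\in\mathcal B$ and some $j$ satisfy $\|b-\beta^{(j)}\|_2^2\le1/(8KM^2)$. Under the first alternative in the theorem this follows from Lemma 5. Under the second, take $b=0$. By (C.1) and Markov's inequality,
$$
\mathbb P\big(X\in A_r,\ |X^\top(\beta^{(j)}-b)|>1\big)\le\omega/(8M^2).
$$

Let $v=\Delta/\|\Delta\|_2$, $V=v^\top X$ and $\rho=\min(\|\Delta\|_2,1/M)$. Since
$$
\min\{(x-x')^2,M^2\}\le2\min(x^2,M^2)+2\min(x'^2,M^2),
$$
condition (C.2) implies $\mathbb E[\min(V^2,M^2);X\in A_r]\ge\omega/4$. Also, $|V|\min(1,\rho|V|)\ge\rho\min(V^2,M^2)$. Lemma 3(b) now gives
$$
v^\top\mu\ge c_0\rho(\omega/4-\omega/8).
$$
Thus $\|\mu\|_2^2\ge c\,\omega\mathcal J$. Under (B.2), the vector $v$ is $d$-sparse, so also $\|\mu\|^2_{(d,2)}\ge c\,\omega\mathcal J$.

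For (a), apply Lemma 6(a) with $l=d$, and then Lemma 4. For (b), apply Lemma 6(b) with $J_0=c\mathcal J$ and $\varepsilon/2$. Lemma 4 then applies because $\min\{m_*\mathcal J,(m_*\mathcal J)^2/p\}\ge CL$. ∎

### Proof of Corollary 3.1

Fix $\varepsilon>0$. Take $r=\infty$, $\omega=\kappa_1$, $K=\kappa_2/\kappa_1$ and $M=2M_0\sqrt{C's}$. Then (C.1) holds. For $C's$-sparse unit vectors, the truncation in (C.2) is inactive, so (C.2) holds for them.

Since $s^2L=o(n)$, Lemma 5 applies for large $n$. With probability at least $1-\varepsilon$, some $u=\beta^{(j)}-b$ therefore satisfies $\|u\|_2^2=O(sL/n)$ and $|X^\top u|\le M_0\|u\|_1\le1$. Let $C''$ be a large constant that does not depend on $\varepsilon$.

Suppose first that $n\|\Delta\|_2^2\ge C''sL$. Since $|U|\le M_0C_\Delta$, Lemma 3(b) gives
$$
\Delta^\top\mu\ge c_0\mathbb E[|U|\min(1,|U|)]\ge c\|\Delta\|_2^2.
$$
Lemma 6(a), with $l=\|\Delta\|_0\le2s$, provides a score with $J(f)\ge c\|\Delta\|_2^2\ge c\|\Sigma\Delta\|^2_{(s_0,2)}$.

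Otherwise, use $|G(X)-\Psi'(0)U|\le|U|(|U|+|X^\top u|)$. It gives
$$
\|\mu-\Psi'(0)\Sigma\Delta\|_\infty\le M_0\kappa_2\|\Delta\|_2(\|\Delta\|_2+\|u\|_2)=O(sL/n)=o(\sqrt{L/n}).
$$
Hence $\|\mu\|_{(s_0,2)}\ge(c_0/2)\|\Sigma\Delta\|_{(s_0,2)}$ for large $n$. Lemma 6(a), with $l=s_0$, gives the same bound on $J(f)$.

In both cases, the constant in that bound does not depend on $\varepsilon$. Apply Lemma 4, and let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 3.4

The error density satisfies
$$
\tfrac12\int\Big(\sqrt{f_\epsilon(y-u)}-\sqrt{f_\epsilon(y)}\Big)^2dy\le\min(1,I_\epsilon u^2/8).
$$
The Hellinger affinity of $P_1$ and $P_2$ is therefore at least $1-\max(1,I_\epsilon)\phi$. The two models differ in $j$ observations, so their affinity is at least $7/8$. Their total variation distance is then at most $1/2$. Since the events $\{|\tilde k-k|<j/2\}$ and $\{|\tilde k-k-j|<j/2\}$ are disjoint, the two error probabilities sum to at least $1/2$. ∎

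### Proof of Theorem 3.5

Constants in this proof may depend on $C_R$, $\varepsilon$ and the bound on $\log n/\log p$. By concavity, $\log(1+x)\ge\log(1+t^{-2})\min(1,t^2x)$ for $x\ge0$. Assumption D therefore gives
$$
\varphi(ta)\le\varpi(t)\varphi(a),\qquad \varpi(t)=\frac{C_R}{\log(1+t^{-2})},\qquad 0<t,a\le1. \tag{S3}
$$
Note that $\varpi(t)\to0$ as $t\to0$, and that $a_n\to0$. By definition,
$$
\frac n{\ell(\rho)}=
\begin{cases}(\rho/\rho_n)^2\,d\log p,&\rho\le a_n,\\ n\varphi(\rho)\ge s\log p,&\rho>a_n.\end{cases} \tag{S4}
$$

**Step 1: the upper bound (b).** Let $a=\rho\vee Aa_n$ for a large constant $A$. Then $a\le1$ for large $n$. Choose $t\le1$ with $\varpi(t)\le1/2$, and set
$$
M=1/a,\qquad r=2\sqrt p\,M/t,\qquad \omega=M^2\varphi(a)/64.
$$
By rotation invariance and Jensen's inequality,
$$
\mathbb E[(v^\top X)^2;X\in A_r]\le\mathbb E\min(R^2\|Z\|_2^2/p,\,4M^2/t^2)\le4t^{-2}M^2\varphi(a).
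$$
So (C.1) holds with $K=256/t^2$.

Next, $\mathbb P(R>M/t)\le\varphi(ta)\le\varphi(a)/2$ and $\mathbb P(\|Z\|_2^2>4p)\le1/4$. Hence $\mathbb P(X'\in A_r)\ge3/8$. Given $X'$ and a value $R\le M/t$, with probability at least $1/3$ we have both $X\in A_r$ and $|v^\top(X-X')|\ge R/2$. This is because the standard normal density is below $0.4$. The left side of (C.2) is thus at least
$$
\tfrac1{32}\mathbb E[\min(R^2,M^2);R\le M/t]\ge\tfrac1{32}M^2\{\varphi(a)-\varphi(ta)\}\ge\omega.
$$

By (S3), $n\varphi(a)\ge s\log p/\varpi(1/A)$. Since $K$ does not depend on $A$, a large $A$ ensures $n\omega\ge CM^2sL$. Moreover,
$$
\mathcal J=\omega\rho^2\ge1/\{64A^2\ell(\rho)\}.
$$

It remains to show that, for any given $C^*\ge1$, we have $n/\ell(\rho)\ge C^*d\log p$ once $\rho\ge C\rho_n$ with $C$ large. If $\rho\le a_n$ or $s\ge C^*d$, this follows from (S4). In the remaining case, $\rho\ge Ca_n/\sqrt{C^*}$, and it follows from (S3) and (S4). Theorem 3.3(a), with $\varepsilon/2$, now gives the power and localization bounds.

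Finally, $z=\rho/a$ satisfies $\mathbb E\min(U^2/z^2,1)\ge0.3\,\varphi(a)\ge\eta$ for large $A$. Hence $\mathcal I\ge0.3z^2\varphi(a)\ge c/\ell(\rho)$.

**Step 2: the unchanged coefficients act as noise.** Now let $a=ta_n$, where $t\le1$ satisfies $C_R\varpi(t)\le1/200$. Then
$$
n\,\mathbb E\log(1+a^2R^2)\le s\log p/200. \tag{S5}
$$
By Markov's inequality, the event
$$
\Omega=\Big\{\sum_i\log(1+a^2R_i^2)\le(s/12)\log p\Big\}
$$
has probability at least $0.94$.

Let $\theta$ have norm $a$, with equal positive entries on a uniform $(s-d)$-subset of the first $p'$ coordinates and zeros elsewhere. Set $\beta^{(j)}=\theta+u^{(j)}$, where the $u^{(j)}$ are independent of $\theta$, are $d$-sparse, and are supported on the next $p'$ coordinates.

Condition on $R_1,\dots,R_n$ in $\Omega$. Since $s-d\ge s/2$, Lemma 7 applies with $\alpha_i=aR_i$. The law of the data is therefore within $\delta_p$ of that under the reduced model
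$$
Y_i=X_i^\top u^{(1)}\mathbf 1\{i\le k_1\}+X_i^\top u^{(2)}\mathbf 1\{i>k_1\}+(1+a^2R_i^2)^{1/2}\epsilon_i. \tag{S6}
$$

**Step 3: proof of (a).** Let $\rho\le t\rho_n=a\sqrt{d/s}$ and $k_1=\lfloor n/2\rfloor$. Let $u^{(1)}$ have norm $\rho/2$, with equal positive entries on a uniform $d$-subset of the second block of coordinates. Take $u^{(2)}=u^{(1)}$ under the null and $u^{(2)}=-u^{(1)}$ under the alternative. These priors are supported on $\Theta_0$ and $\Theta_1(\rho)$.

Divide (S6) by $(1+a^2R_i^2)^{1/2}$. This gives the model of Lemma 7 with $l=d$ and
$$
\alpha_i=\pm\frac{\rho R_i}{2(1+a^2R_i^2)^{1/2}}.
$$
Since $x/(1+x)\le\log(1+x)\le x$, on $\Omega$ we have
$$
\sum_i\log(1+\alpha_i^2)\le\frac{\rho^2}{a^2}\sum_i\log(1+a^2R_i^2)\le\frac d{12}\log p.
$$
The comparison law in Lemma 7 does not depend on the signs of the $\alpha_i$. The null and alternative mixtures are therefore within $4\delta_p+0.06$ in total variation. This is at most $0.1$ for large $p$, which proves (a).

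**Step 4: proof of (c).** Put $j=\lfloor t^2\ell(\rho)/8\rfloor$. Since $\ell(\rho)\ge1/\varphi(\rho\vee a_n)$, we have $j\to\infty$. By (S4), $j\le n/8$. We compare the locations $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+j$.

If $\rho>a_n$, Jensen's inequality gives $\phi\le\varphi(\rho)=1/\ell(\rho)$. Theorem 3.4 then applies.

If $\rho\le a_n$, take $u^{(1)}=\rho e_{p'+1}$ and $u^{(2)}=0$. By (S5), the Kullback–Leibler divergence between the two reduced models is
$$
\frac j2\,\mathbb E\frac{\rho^2R^2}{1+a^2R^2}\le\frac{j\rho^2s\log p}{400\,na^2}=\frac{j}{400\,t^2\ell(\rho)}\le\frac1{3200}.
$$
By Pinsker's inequality and Step 2, the original mixtures are within $0.02+2(\delta_p+0.06)\le1/2$ in total variation. Conclude as in the proof of Theorem 3.4. ∎

## Appendix C. Proofs of useful lemmas

### Proof of Lemma 1

A family of $H$ affine functions on $\mathbb R^l$ has at most $\sum_{j\le l}2^j\binom Hj\le(2H+1)^l$ sign patterns in $\{-,0,+\}^H$. The function $\psi$ has fewer than $2n$ jumps. So on $2n$ points, and for a fixed support of size $l$, the function $\psi(v^\top x)$ has at most $(8n^2+1)^l\le n^{3l}$ restrictions. There are at most $p^l$ supports.

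The same bound applies to $\mathrm{sign}(y-x^\top b)$. The argument of the last factor of (2.1) is linear in $(1/h,t/h)$, so that factor has at most $n^6$ restrictions. The indicator has at most $2n+1$. Multiplying these counts proves the first claim.

The same counts give $|\mathcal B|\le n^3$ and $|\mathcal D|\le(pn)^C$. Each $\mathcal F(b,\mathbb Rv)$ has at most $n^C$ restrictions, which proves the second claim. ∎

### Proof of Lemma 2

Put $q_g=\sum_i g(Z_i)^2+mPg^2$. Let $E$ be the event that some $g$ satisfies
$$
\Big|\sum_i g(Z_i)-mPg\Big|>14\sqrt{Dq_g}.
$$
On $E$, fix such a $g$ and draw an independent sample $Z_1',\dots,Z_m'$. By Chebyshev's and Markov's inequalities, with conditional probability at least $1/2$,
$$
\Big|\sum_i g(Z_i')-mPg\Big|\le2\sqrt{q_g},\qquad \sum_i g(Z'_i)^2\le4mPg^2.
$$
In that case, the differences $\zeta_i=g(Z_i)-g(Z_i')$ satisfy $\sum_i\zeta_i^2\le8q_g$ and $(\sum_i\zeta_i)^2>18D\sum_i\zeta_i^2$.

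Swap each pair $(Z_i,Z_i')$ at random. By Hoeffding's inequality and a union bound over restrictions, the last inequality holds for some $g$ with probability at most $2e^{D-9D}$. Hence $\mathbb P(E)\le4e^{-8D}$.

Apply the same bound to $\{g^2:g\in\mathcal G\}$, using $g^4\le g^2$. Outside an event of the same probability,
$$
\Big|\sum_i g(Z_i)^2-mPg^2\Big|\le14\sqrt{Dq_g}\le q_g/2+98D.
$$
Together, these bounds give (S1).

For one sample or for two, (S1) implies
$$
Q+D\asymp\bar Q+D,\qquad |S-\bar S|\le C\sqrt{D\{\min(Q,\bar Q)+D\}}.
$$
Suppose that $\Gamma(S,Q)\ge AD$ for a large constant $A$. Then $S^2\ge ADQ$ and $|S|\ge AD$. It follows that $|\bar S|\ge|S|/2$ and $\bar Q\le C(Q+|S|)$, so $\Gamma(\bar S,\bar Q)\ge c\,\Gamma(S,Q)$. Exchanging the roles of the two pairs gives the other half of (S2). ∎

### Proof of Lemma 3

(a) The variable $\epsilon-\epsilon'$ is symmetric. So the function is odd, and for $u>0$ it is at least $\mathbb P(|\epsilon-\epsilon'|<u)$. Cover $[t_0-1,t_0+1]$ by $k=\lfloor2/u\rfloor+1$ disjoint half-open intervals of length $u$. By the Cauchy–Schwarz inequality, $\epsilon$ and $\epsilon'$ fall in the same interval with probability at least $1/(4k)\ge\min(1,u)/12$.

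(b) We have $|\tanh''|\le1$ and $\Psi'>0$. On $[-2,2]$, we have $\Psi'\ge\frac12\cosh^{-2}(3)=:c_0$. The two arguments of $\Psi$ in $G(x)$ differ by $x^\top\Delta$. If one of them lies in $[-1,1]$, the segment between them meets $[-2,2]$ in length at least $\min(1,|x^\top\Delta|)$. ∎

### Proof of Lemma 4

Let $D=C_2L$ be the complexity of $\mathcal F$. Since $J_*\le2$, the hypothesis gives $m_0\ge m_*/8$. We work on the event that (S1) holds in both windows of fold 3 for all $m\le m_0$. Its probability is at least $1-1/(pn)$.

**Power.** The sum of the squared differences in (2.2) is at most twice the second argument of $\Gamma$ there. Given the data, Hoeffding's inequality therefore yields
$$
\mathbb P(T^{(j)}>x)\le2ne^De^{-x/4}.
$$
This is at most $1/(pn)$ for $x=C_3L$, with $C_3$ universal. By (S2) and the hypothesis, $T\ge m_0J_*/C_1>C_3L$. Failure to reject requires at least $\gamma(B+1)/2$ indices with $T^{(j)}\ge T$. By Markov's inequality, this has probability at most $2/(\gamma pn)$.

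**The selected score.** Take $C_0>C_1C_2$, and put $m_1=\lceil C_1C_0L/J_*\rceil$. The hypothesis ensures $m_1\le m_0$. By (S2), $\Gamma_{3,m_1}(f)\ge C_0L$, so $\hat m\le m_1$. Applying (S2) to $\hat f$ gives
$$
\hat mJ(\hat f)\ge C_0L/C_1,\qquad\text{and hence}\qquad J(\hat f)\ge J_*/(2C_1^2).
$$

Write $\delta=P_1\hat f-P_2\hat f$ and $V=P_1\hat f^2+P_2\hat f^2$. The first inequality gives $\hat m\delta^2\ge C_0LV/C_1$ and $\hat m|\delta|\ge C_0L/C_1$. If $C_0$ is large, (S1) then shows that each window average of $\hat f$ is within $|\delta|/4$ of its mean. Consequently $\delta>0$, and
$$
P_1\hat f-\hat c\ge\delta/4,\qquad \hat c-P_2\hat f\ge\delta/4.
$$

**Localization.** Condition also on fold 3, and put $\theta=\delta/\{8(V+\delta)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
P_2e^{\theta(\hat f-\hat c)}\le e^{\theta^2V-\theta\delta/4}\le e^{-J(\hat f)/64}.
$$
Let $S_j$ be the sum of $\hat f(W_i)-\hat c$ over the first $j$ indices of $I_4$ after $k_1$. Then $\exp\{\theta S_j+jJ(\hat f)/64\}$ is a nonnegative supermartingale. By the maximal inequality,
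$$
\mathbb P(S_j\ge0\text{ for some }j\ge j_0)\le e^{-j_0J(\hat f)/64}.
$$
If $\hat k-k_1>z$, this event occurs with $j_0=z/4-1$. The left side of $k_1$ is handled in the same way. Taking $z=x/J_*$ completes the proof. ∎

### Proof of Lemma 5

Use the homogeneous half, with coefficient vector $\beta$ and support $\mathcal S$. Let $Z_i=\tilde X_i$ for the pairs kept at radius $r$, and $Z_i=0$ for the others. Define
$$
w_j=\Big(\sum_iZ_{ij}^2\Big)^{1/2},\qquad |u|_w=\sum_jw_j|u_j|,\qquad \Phi(u)=\sum_i\min\{1,(Z_i^\top u)^2\}.
$$
Set $\lambda=\lceil36\sqrt L/\varepsilon\rceil$ and $l=\lceil AKs/\varepsilon\rceil$, where $A$ is a large universal constant. Since $\omega\le M^2$, a large $C'$ ensures that $\lambda\le n$, that $(pn)^{-3}\le\varepsilon/3$, and that $s+l\le C's$. It also makes $n\omega/M^2$ exceed any prescribed multiple of $\lambda^2l$.

**Step 1: the design.** By (C.1), $\mathbb Ew_j^2\le Kn\omega$. So with probability at least $1-\varepsilon/3$,
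$$
\sum_{j\in\mathcal S}w_j^2\le3Ksn\omega/\varepsilon. \tag{S7}
$$
For $(s+l)$-sparse $u$, condition (C.2) gives $\mathbb E\min\{1,(Z_1^\top u)^2\}\ge\omega\min(\|u\|_2^2,M^{-2})$. Also,
$$
\tfrac14\min(1,x^2)-n^{-2}\le\psi(x)^2\le\min(1,x^2).
$$
By Lemmas 1 and 2, with probability at least $1-\varepsilon/3$,
$$
\Phi(u)\ge cn\omega\min(\|u\|_2^2,M^{-2})-ClL\qquad\text{whenever }\|u\|_0\le s+l. \tag{S8}
$$
In particular, $w_j^2\ge M^2\Phi(e_j/M)\ge cn\omega$ for every $j$. Condition on a design satisfying (S7) and (S8).

We now extend (S8) to all $u$. Fix a set $\mathcal T$ with $|\mathcal T|\le s$. If $u_{\mathcal T^c}\neq0$, consider the random vector that equals
$$
|u_{\mathcal T^c}|_w\,\mathrm{sign}(u_j)\,e_j/w_j\qquad\text{with probability } w_j|u_j|/|u_{\mathcal T^c}|_w,\quad j\notin\mathcal T.
$$
Its mean is $u_{\mathcal T^c}$. Add to $u_{\mathcal T}$ the average of $l$ independent copies, and call the result $u'$. The expectation of $\sum_i\{Z_i^\top(u-u')\}^2$ is at most $|u|_w^2/l$. So some $(s+l)$-sparse $u'$ with $u'_{\mathcal T}=u_{\mathcal T}$ satisfies $\Phi(u')\le2\Phi(u)+2|u|_w^2/l$. If $u_{\mathcal T^c}=0$, take $u'=u$. By (S8),
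$$
cn\omega\min(\|u_{\mathcal T}\|_2^2,M^{-2})\le2\Phi(u)+2|u|_w^2/l+ClL. \tag{S9}
$$

**Step 2: the loss.** Let $\tilde\epsilon_i$ be the differenced errors, and put
$$
H(u)=\sum_i\big(|\tilde\epsilon_i-Z_i^\top u|-|\tilde\epsilon_i|\big).
$$
Integrating Lemma 3(a) gives $\mathbb EH(u)\ge\Phi(u)/24$.

Each summand is a 1-Lipschitz function of $Z_i^\top u$ that vanishes at zero. Symmetrization and contraction each cost a factor of two (Bühlmann and van de Geer, 2011, Theorems 14.3 and 14.4). With independent random signs $\varsigma_i$, they give
$$
\mathbb E\sup_{|u|_w\le\lambda l}|H(u)-\mathbb EH(u)|\le4\lambda l\,\mathbb E\max_j\frac{|\sum_i\varsigma_iZ_{ij}|}{w_j}\le6\lambda l\sqrt L.
$$
By Markov's inequality, the supremum is at most $\lambda^2l/2$ with probability at least $1-\varepsilon/3$.

**Step 3: the minimizer.** Let $b$ be the output of (P1). Put $\hat u=b-\beta$, which we may assume to be nonzero, and $u=\hat u\min(1,\lambda l/|\hat u|_w)$. By convexity,
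$$
H(u)+\lambda(|\beta+u|_w-|\beta|_w)\le0.
$$
Step 2 then gives
$$
\Phi(u)/24+\lambda|u|_w\le2\lambda|u_{\mathcal S}|_w+\lambda^2l/2. \tag{S10}
$$
Hence $\Phi(u)\le36\lambda^2l$, and the right side of (S9) is at most $C\lambda^2l$. Since $cn\omega/M^2$ is larger than this,
$$
\|u_{\mathcal T}\|_2^2\le C\lambda^2l/(n\omega)\qquad\text{for all }|\mathcal T|\le s,
$$
with $C$ universal. By (S7) and the Cauchy–Schwarz inequality,
$$
|u_{\mathcal S}|_w^2\le3CKs\lambda^2l/\varepsilon<(\lambda l)^2/16
$$
for large $A$. Now (S10) gives $|u|_w<\lambda l$, so $u=\hat u$.

The lower bound on the $w_j$ yields $\|u\|_1\le C\lambda l/\sqrt{n\omega}$. Finally, let $\mathcal T$ index the $s$ largest absolute entries of $u$. Then $\|u\|_2^2\le\|u_{\mathcal T}\|_2^2+\|u\|_1^2/s$, which gives the remaining bound. ∎

### Proof of Lemma 6

We first turn a direction into a score. For a unit vector $v$, put $\tau=(v^\top\mu)^2/(K\omega)$ and $\lambda=v^\top\mu/(4K\omega)$. Consider
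$$
f(x,y)=\mathbf 1\{x\in A_r\}\,\psi(\lambda v^\top x)\,\psi(y-x^\top b-t_0)\in\mathcal F(b,\mathbb Rv).
$$
Using $|\tanh z-z|\le z^2$, $|G|\le2$ and (C.1), we obtain
$$
P_1f-P_2f\ge\lambda v^\top\mu-2\lambda^2K\omega-4/n=\tau/8-4/n,\qquad P_1f^2+P_2f^2\le\tau/8.
$$
Therefore
$$
J(f)\ge\tau/48\qquad\text{whenever }\tau\ge64/n. \tag{S11}
$$

Next use (D1) with $m=m_0$, $t=t_0$ and $h=1$. Since $\|\mu\|_2^2\le4K\omega$, either hypothesis implies $m_0\ge\max(m_*/8,\lceil16L\rceil)$. The $\xi_i$ are i.i.d. For every unit vector $v$, they satisfy
$$
\mathrm{Var}(v^\top\xi_i)\le2K\omega,\qquad |v^\top(\mathbb E\xi_i-\mu)|\le2\sqrt{K\omega}/n.
$$

(a) By Chebyshev's inequality, each coordinate of each block average is within $\zeta=C\sqrt{K\omega L/m_0}$ of the corresponding coordinate of $\mu$, with probability at least $3/4$. By Hoeffding's inequality, the coordinatewise median $\hat\mu$ then satisfies $\|\hat\mu-\mu\|_\infty\le\zeta$, except with probability $pe^{-2L}\le1/(pn)$.

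Let $v$ be the normalized vector that keeps the $l$ largest absolute entries of $\hat\mu$. Then
$$
v^\top\mu\ge\|\hat\mu\|_{(l,2)}-\sqrt l\,\zeta\ge\|\mu\|_{(l,2)}-2\sqrt l\,\zeta\ge\|\mu\|_{(l,2)}/2.
$$
The hypothesis ensures $\tau\ge64/n$, so (S11) proves (a).

(b) Let $\bar\xi$ be the average of the $\xi_i$. For every unit vector $v$, we have $\mathbb E\{v^\top(\bar\xi-\mu)\}^2\le3K\omega/m_0$. By Markov's inequality and the hypothesis, with probability at least $1-\varepsilon$,
$$
\bar\xi^\top\mu\ge\|\mu\|_2^2/2,\qquad \|\bar\xi-\mu\|_2^2\le6K\omega p/(\varepsilon m_0).
$$
For $v=\bar\xi/\|\bar\xi\|_2$, this gives
$$
(v^\top\mu)^2\ge\frac{\|\mu\|_2^4}{8\|\mu\|_2^2+48K\omega p/(\varepsilon m_0)}\ge c\,\omega J_0\min(1,m_*J_0/p).
$$
Again the hypothesis ensures $\tau\ge64/n$, so (S11) proves (b). ∎

### Proof of Lemma 7

Divide the $i$th response by $(1+\alpha_i^2)^{1/2}$ and call the result $y_i$. Put $\varrho_i=\alpha_i/(1+\alpha_i^2)^{1/2}$. Given $u$, Mehler's formula shows that the likelihood ratio of the first law to the second is
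$$
\Lambda_u=\prod_i\sum_{k\ge0}\varrho_i^k\,H_k(u^\top Z_i)\,H_k(y_i),
$$
where the $H_k$ are the orthonormal Hermite polynomials.

Let $u'$ be an independent copy of $u$, with support $\mathcal S'$. Then $u^\top u'=|\mathcal S\cap\mathcal S'|/l\in[0,1]$. Under the second law, and given $u$ and $u'$,
$$
\mathbb E\Lambda_u\Lambda_{u'}=\prod_i(1-\varrho_i^2\,u^\top u')^{-1}\le\prod_i(1+\alpha_i^2)^{u^\top u'}\le p^{|\mathcal S\cap\mathcal S'|/6}.
$$
Here we used $(1-x)^t\le1-tx$ for $x,t\in[0,1]$.

Since $\mathbb P(\mathcal T\subset\mathcal S)\le(l/p')^{|\mathcal T|}$ for every set $\mathcal T$, expanding over the subsets $\mathcal T$ of $\mathcal S'$ gives
$$
\mathbb E\,p^{|\mathcal S\cap\mathcal S'|/6}\le(1+lp^{1/6}/p')^l\le\exp(3p^{-1/6}).
$$
The likelihood ratio of the mixture thus has variance at most $\delta_p^2$. The Cauchy–Schwarz inequality completes the proof. ∎
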